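\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{conj}{Conjecture}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\begin{document}

\title{The spectral radius of directed Chung-Lu random graphs with arbitrary expected degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral radius of a directed Chung-Lu graph is predicted to be $\lambda=\mathbf a\cdot\mathbf b/S$. Existing proofs need $\lambda$ to grow faster than the logarithm of the number of nodes, or the edge probabilities to be polynomially small. We prove a concentration bound that holds for every expected degree sequence and does not involve the number of nodes. It confirms the prediction, in probability, whenever $\lambda\to\infty$. When the edge probabilities stay away from one, we obtain a necessary and sufficient condition. If moreover the largest edge probability is comparable to a weighted average $\bar p$, we prove Gaussian fluctuations whenever $(\lambda-1)^3\gg\bar p$. This range includes bounded and barely supercritical degrees, and in it the order of our bound is optimal. Finally, we prove a concentration bound for any fixed number of communities, with no spectral gap assumption, when the predicted radius exceeds a constant larger than one.
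\end{abstract}

\section{Introduction}
Whether an infection dies out quickly on a network is governed in large part by the spectral radius $\rho(A)$ of the adjacency matrix \cite{GMT}. Often only the degrees of the network are known, and $\rho(A)$ is replaced by a formula in the degrees. Real networks can be directed, sparse and dominated by a few hubs all at once. We would therefore like to know for which degree sequences the formula is correct, and how large its error is. We study both questions in the following model.

\begin{defn}[Directed Chung-Lu model \cite{CL,Bur}]
Let $\mathbf a,\mathbf b\in[0,\infty)^N$ have a common sum $S>0$, and suppose that $p_{ij}=b_ia_j/S\le1$ for all $i,j$. The entries $A_{ij}$, including the diagonal ones, are independent Bernoulli variables with means $p_{ij}$. We write $P=\E A$, $p_{\max}=\max p_{ij}$ and
\[
\lambda=\frac{\mathbf a\cdot\mathbf b}{S},\qquad
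\Delta=\frac{(\sum_ia_i^2b_i)(\sum_ia_ib_i^2)}{S^3},\qquad
\bar p=\frac{\Delta}{\lambda^2}.
\]
\end{defn}

We assume $\lambda>0$, since otherwise $\rho(A)=0$. The number $\bar p$ is the average of the $p_{ij}$ with weights $p_{ii}p_{jj}/\lambda^2$, so $\bar p\le p_{\max}\le1$. Building on an approximation of Restrepo, Ott and Hunt \cite{ROH}, Burstein \cite{Bur} asked when the following statement holds.

\begin{conj}\label{conj}
Along a sequence of directed Chung-Lu models with $S\to\infty$, the ratio $\rho(A)/\lambda$ tends to $1$.
\end{conj}

The conjecture is phrased in \cite{Bur} as an almost sure limit. The theorems there concern convergence in probability, and so do ours. Burstein treated the case $\lambda\gg\log N$, and the case of bounded $\lambda>1$ with $p_{\max}=O(N^{-\tau})$. He also gave versions for graphs with communities.

Later work gives finer information for graphs without large hubs. Bordenave, Coste and Nadakuditi \cite{BCN} and Coste and Stephan \cite{CS} locate the outlying eigenvalues of very sparse matrices whose mean has low rank and delocalized eigenvectors. For the Erd\H os--R\'enyi digraph of constant mean degree, see also \cite{Cos,CZ}. The closest result to ours is due to Hazra and Passuello \cite{HP}. They prove concentration and a central limit theorem for $\rho(A)$ when all expected degrees are of the same order, lying between $(\log N)^\xi$, $\xi>8$, and $o(N)$. They also treat finite rank means with distinct positive eigenvalues, and they list bounded degrees and power law weights as open directions. These papers control the rest of the spectrum as well, and the failure probabilities in \cite{HP} are much smaller than ours.

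Our main tool is the polynomial $f_X(z)=\det(I-zX)$. Throughout, a \emph{cycle} is a simple directed cycle, possibly a loop. A \emph{path} is a simple directed path with at least two nodes. A \emph{family} is a possibly empty set of node-disjoint cycles. For any such object $\sigma$, let $|\sigma|$ be its number of nodes and let $X_\sigma$ be the product of the entries of $X$ over its edges.

\begin{lem}\label{lem:basic}
If $c(\sigma)$ is the number of cycles in the family $\sigma$, then
\begin{equation}\label{eq:det}
f_X(z)=\sum_\sigma(-1)^{c(\sigma)}z^{|\sigma|}X_\sigma .
\end{equation}
If $X$ is entrywise non-negative and $\rho(X)>0$, then $1/\rho(X)$ is the smallest positive zero of $f_X$. For non-negative $X$ and numbers $t_\ell\ge0$,
\begin{equation}\label{eq:exp}
\sum_\sigma X_\sigma\prod_{C\in\sigma}t_{|C|}\le\exp\Big(\sum_{\ell\ge1}t_\ell\frac{\tr X^\ell}{\ell}\Big).
\end{equation}
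\end{lem}

The three statements follow from the Leibniz formula, the Perron--Frobenius theorem and the inequality $1+t\le e^t$.

The traces used in \cite{Bur} lose a factor of $N$, which forces one to count walks of length much larger than $\log N$. We instead write $f_A(z)=(1-\lambda z)g(z)+h(z)$, where $h$ has a second moment controlled by $\lambda$ and $\Delta$ alone. Once $g$ is bounded below, the first zero of $f_A$ must be close to $1/\lambda$. When $\lambda$ is close to $1$, short cycles make $g$ very small. We show that they can be deleted without changing $\rho(A)$, and that the second moment bounds have the correct order after this deletion.

Orthogonal expansions of the characteristic polynomial were used by Basak and Zeitouni \cite{BZ} and by Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG}. Coste \cite{Cos} applied the method to sparse Bernoulli matrices and found the product over cycles that underlies our Lemma \ref{lem:pos}. It was extended to finite rank perturbations in \cite{Han} and to variance profiles in \cite{HL}. Our results are as follows.

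\begin{itemize}
\item In Section 2 we prove an explicit inequality for $\lambda\ge64$. It shows that $\rho(A)=\lambda+O_P(\sqrt{\bar p})$ whenever $\lambda\to\infty$, however slowly (Theorem \ref{thm:large}).
\item In Section 3 we prove our main result, Theorem \ref{thm:main}. Uniformly over all $N$ and all expected degree sequences,
\[
\max(\rho(A),1)-\max(\lambda,1)=O_P(\omega),\qquad
\omega=\min\Big\{\Delta^{1/3},\sqrt{\frac{\bar p\,\lambda}{\lambda-1}}\Big\},
\]
where the second entry is omitted if $\lambda\le1$. We deduce that Conjecture \ref{conj} holds in probability if $\liminf\lambda\ge1$ and $\bar p/\lambda^2\to0$. When $\limsup p_{\max}<1$, these conditions are also necessary (Theorem \ref{thm:iff}).
\item In Section 4 we prove that $\rho(A)-\lambda$ is asymptotically Gaussian on the scale $\omega$, provided that $(\lambda-1)^3\gg\bar p$, $p_{\max}=O(\bar p)$ and $\limsup p_{\max}<1$ (Theorem \ref{thm:clt}).
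\item In Section 5 we treat every mean matrix of bounded rank whose spectral radius exceeds a constant larger than $1$. This covers any fixed number of communities. The role of $\bar p$ is played by a bound on the entries of the powers of $P$ (Theorem \ref{thm:part}).
\item In Section 6 we apply the results to epidemic thresholds in two examples.
\end{itemize}

\section{Spectral Concentration Bounds, $\lambda\to\infty$}
Write $p_{ij}=u_iv_j$, where $u,v\ge0$ and $\max u_i=\max v_j=\sqrt{p_{\max}}$. Every nonzero matrix of this form with entries at most $1$ comes from a Chung-Lu model. Put
\[
q_i=u_iv_i,\qquad Q_k=\sum_iq_i^k,\qquad \alpha=\sum_iq_iu_i,\qquad \beta=\sum_iq_iv_i .
\]
Then $\lambda=\sum q_i$ and $\Delta=\alpha\beta$. The Cauchy--Schwarz inequality gives $\sum q_i^{3/2}\le\sqrt\Delta$. Hence $q_i\le\min(1,\Delta^{1/3})$ and
\begin{equation}\label{eq:Q}
Q_3\le\Delta,\qquad Q_2\le\min(\Delta^{1/2},\Delta^{2/3}).
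\end{equation}
For a set of nodes $U$ we write $q(U)=\sum_{i\in U}q_i$, and likewise $u(U)$ and $v(U)$. Limits are taken along a sequence of models whose index is suppressed, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. We often use the following consequence of Cauchy's formula. If a random analytic function has norm at most $B$ at every point of a disc of radius $R$, then on a concentric disc whose radius is a fixed fraction of $R$, the suprema of the function and of its derivative have norms $O(B)$ and $O(B/R)$.

Let $W=A-P$, $g=f_W$ and $h=f_A-(1-\lambda z)g$. For a family $\sigma$ and a path $\pi$ from $i$ to $j$, define
\[
w_\sigma=(-1)^{c(\sigma)}z^{|\sigma|}W_\sigma,\qquad w_\pi=z^{|\pi|}v_iW_\pi u_j .
\]

\begin{lem}\label{lem:mom}
We have $g=\sum_\sigma w_\sigma$ and $h=h_1-h_2$, where
\[
h_1=z\sum_\sigma q(\sigma)w_\sigma,\qquad h_2=\sum_{\sigma,\pi\text{ node-disjoint}}w_\sigma w_\pi .
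\]
The terms of $g$ are mutually orthogonal, as are those of $h$. With $y=|z|^2\lambda$,
\begin{equation}\label{eq:terms}
\sum_{|\sigma|=k}\E|w_\sigma|^2\le y^k,\qquad \sum_{|\pi|=k}\E|w_\pi|^2\le|z|^{2k}\lambda^{k-2}\Delta=\bar p\,y^k .
\end{equation}
Moreover, coefficientwise in $|z|^2$, and hence numerically for $y<1$,
\begin{equation}\label{eq:mom}
\E|g|^2\le\frac1{1-y},\quad
\E|h_1|^2\le\frac{|z|^4Q_3}{(1-y)^2}+\frac{2|z|^6Q_2^2}{(1-y)^3},\quad
\E|h_2|^2\le\frac{|z|^4\Delta}{(1-y)^2}.
\end{equation}
\end{lem}
\begin{proof}
Substitute $A=W+P$ in (\ref{eq:det}). Since $P$ has rank one, $f_{W+tP}$ is affine in $t$, so we need only keep terms with at most one factor from $P$. Those with no such factor give $g$. Those in which the factor is a loop give $-z\sum_\sigma(\lambda-q(\sigma))w_\sigma$. In the remaining terms the factor closes a path into a cycle, and they give $-h_2$.

Distinct terms involve distinct sets of independent centered entries, so they are orthogonal. Also $\E W_{ij}^2\le p_{ij}$. There are $k!$ families on a given set of $k$ nodes, and each has $P_\sigma=\prod_{i\in\sigma}q_i$. Summing over all ordered $k$-tuples of nodes gives
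\[
\sum_{|\sigma|=k}P_\sigma\le\lambda^k,\qquad
\sum_{|\sigma|=k}q(\sigma)^2P_\sigma\le k\lambda^{k-1}Q_3+k(k-1)\lambda^{k-2}Q_2^2 .
\]
For a path from $i$ to $j$ we have $v_i^2P_\pi u_j^2=v_iu_j\prod_{l\in\pi}q_l$. The sum of this over $|\pi|=k$ is at most $\alpha\beta\lambda^{k-2}$. This proves (\ref{eq:terms}), and (\ref{eq:mom}) follows by summing over $k$.
\end{proof}

For large $\lambda$, the polynomial $g$ is close to $1$ in the region that matters. This gives our first concentration result.

\begin{thm}\label{thm:large}
For every directed Chung-Lu model with $\lambda\ge64$ and every $0<t\le\lambda/2$,
\[
\Pr\big(|\rho(A)-\lambda|\ge t\big)\le\frac{30}{\lambda}+\frac{1000\,\bar p}{t^2}.
\]
\end{thm}
\begin{proof}
By (\ref{eq:Q}) and (\ref{eq:mom}), the coefficients of $z^k$ satisfy
\begin{equation}\label{eq:coef}
\|[z^k]g\|_2^2\le\lambda^k,\qquad \|[z^k]h\|_2^2\le k(k-1)\bar p\lambda^k .
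\end{equation}
Put $s=2/\sqrt\lambda\le1/4$. With suprema taken over $[0,2/\lambda]$,
\[
\big\|\sup|g-1|\big\|_2\le\frac{s}{1-s}\le\frac{8}{3\sqrt\lambda},\qquad
\big\|\sup|h|\big\|_2\le\sqrt{2\bar p}\sum_{k\ge2}(k-1)s^k\le\frac{64\sqrt{2\bar p}}{9\lambda}.
\]
By Chebyshev's inequality, outside an event of the stated probability we have $g>1/2$ and $|h|<t/(3\lambda)$ on this interval. Then $f_A$ is positive on $[0,1/(\lambda+t)]$ and negative at $1/(\lambda-t)$. Lemma \ref{lem:basic} finishes the proof.
\end{proof}

\section{Concentration Bounds for Arbitrary $\lambda$}
When $\lambda$ is bounded, $g$ is no longer close to $1$. We will bound it below by counting cycles. The first lemma holds for any matrix $A$ of independent Bernoulli entries, whatever its mean $P$. Let $\mathcal D_M$ be the event that the cycles of length at most $M$ in the graph are pairwise node-disjoint, and put $\mu_\ell=\tr(P^\ell)/\ell$.

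\begin{lem}\label{lem:pos}
Let $0\le L\le M$ and $x_0,t\in(0,1)$. Obtain $\tilde A$ from $A$ by deleting every node that lies on a cycle of length at most $L$. Then
\[
\Pr\Big(\mathcal D_M,\ \min_{[0,x_0]}f_{\tilde A}<t\Big)\le
2t\exp\Big(\sum_{\ell>L}\frac{\mu_\ell x_0^\ell}{1-x_0^\ell}\Big)+\frac2t\sum_{\ell>M}\mu_\ell x_0^\ell .
\]
\end{lem}
\begin{proof}
Call a cycle medium if its length is in $(L,M]$, and long if its length exceeds $M$. Let $\Pi=\prod(1-x_0^{|C|})$ over the medium cycles of $A$, and let $w=\sum x_0^{|C|}$ over its long cycles. Work on $\mathcal D_M$ and take $0\le x\le x_0$. In the expansion (\ref{eq:det}) of $f_{\tilde A}(x)$, fix the long cycles and sum over the medium ones. This sum is $\prod(1-x^{|C|})\in[0,1]$, where the product runs over the medium cycles of $\tilde A$ that avoid the fixed long cycles. Hence $f_{\tilde A}(x)\ge\Pi-(e^w-1)$, which is at least $t$ if $\Pi\ge2t$ and $w\le t/2$. On $\mathcal D_M$ we also have
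\[
\frac1\Pi=\sum_\sigma A_\sigma\prod_{C\in\sigma}\frac{x_0^{|C|}}{1-x_0^{|C|}},
\]
with $\sigma$ ranging over families of medium cycles. Now apply Markov's inequality to $w$, and to this sum using (\ref{eq:exp}).
\end{proof}

We return to the Chung-Lu model. For $\lambda>1$ set
\[
\gamma=1-1/\lambda,\qquad \delta=\sqrt{\Delta/\gamma^3}.
\]
Cycles much shorter than $1/\gamma$ contribute small factors to $f_A$. We next show that they are unlikely to affect the spectral radius.

\begin{defn}
An \textbf{ear} of a cycle $C$ is a path or cycle that starts and ends on $C$, has no other node on $C$, and uses no edge of $C$.
\end{defn}

A cycle without ears is an entire strongly connected component of the graph.

\begin{lem}\label{lem:ear}
Suppose that $\lambda>1$, $\delta\le1$ and $0<\eta\le1/10$. Let $\mathcal E$ be the event that no cycle of length at most $\eta/\gamma$ has an ear. Then $\Pr(\mathcal E^c)\le50\eta$.
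\end{lem}
\begin{proof}
We may assume $\gamma\le\eta$. Then $\lambda^\ell\le2$ for $\ell\le\eta/\gamma$. Define $\tau=\beta/\gamma$ and $\phi(x)=\sum_jq_j\min(1,u_jx)$, and choose $x_*$ with $\phi(x_*)=10\gamma$. Since $\phi(x)\le\alpha x$ and $\alpha\beta\le\gamma^3$, we have $\tau\le\gamma x_*/10$.

Fix a set of nodes $U$ with $v(U)\le\tau$. For $j\notin U$, let $y_j$ be the probability that $U$ can be reached from $j$, and put $x=\sum_{j\notin U}v_jy_j$. We claim that $x\le x_*$.

To reach $U$ from $j$, we need either an edge from $j$ into $U$, or an edge $j\to k$ with $k\notin U$ followed by a path to $U$ that avoids $j$. For each $k$ the latter event is increasing and has probability at most $t_k=p_{jk}y_k$. A union bound gives $y_j\le u_j(x+\tau)$ for all $j\notin U$, and therefore
\[
\sum_kt_k=u_jx,\qquad \sum_kt_k^2\le u_j^2\sum_kv_k^2y_k\le u_j^2\beta(x+\tau).
\]
Decreasing events are positively correlated, by Harris's inequality \cite{Har}. Using also $1-e^{-t}\le t-\frac t3\min(1,t)$, we get
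\begin{align*}
y_j&\le u_j\tau+1-\prod_k(1-t_k)\le u_j\tau+1-e^{-u_jx}+\tfrac12\sum_kt_k^2\\
&\le u_j(x+\tau)-\tfrac13u_jx\min(1,u_jx)+\tfrac12u_j^2\beta(x+\tau).
\end{align*}
The last expression is non-negative for every $j$. Multiplying by $v_j$ and summing gives $x\le(\lambda+\Delta/2)(x+\tau)-x\phi(x)/3$, so $x\phi(x)\le9\gamma x+9\tau$. If $x>x_*$, this would give $\gamma x\le9\tau<\gamma x_*$, which is absurd. The claim follows.

Now condition on the presence of a cycle with node set $U$, where $v(U)\le\tau$. The probability that an ear starts at $i\in U$ is at most $\min(1,u_i(x+\tau))\le2\min(1,u_ix_*)$. So the expected number of such cycles of length $\ell$ that have an ear is at most $2\lambda^{\ell-1}\phi(x_*)\le40\gamma$. The expected number of cycles of length $\ell$ with $v(U)>\tau$ is at most $\lambda^{\ell-1}\beta/\tau\le2\gamma$. Sum over $\ell\le\eta/\gamma$.
\end{proof}

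Suppose now that $1<\lambda\le\Lambda$ and $\delta\to0$, and let constants depend on $\Lambda$. Call a cycle \emph{short} if its length is at most $L=\eta/\gamma$, and call a family short if all its cycles are. On $\mathcal E$, the short cycles of the graph form a family $\sigma_0$. Deleting its nodes leaves a matrix $\tilde A$ with $\max(\rho(\tilde A),1)=\max(\rho(A),1)$. The deleted set is random, but for every function $\Phi\ge0$ we have
\begin{equation}\label{eq:transfer}
\E[\one_{\mathcal E}\Phi(\sigma_0,A)]\le\sum_{\sigma\text{ short}}\E[A_\sigma\Phi(\sigma,A)],
\qquad \sum_{\sigma\text{ short}}P_\sigma\le\frac C\gamma .
\end{equation}
The second bound follows from (\ref{eq:exp}), since $\lambda^\ell\le1+C\gamma\ell$ for $\ell\le1/\gamma$.

Let $\tilde g,\tilde h,\tilde h_1,\tilde h_2$ be the sums in Lemma \ref{lem:mom}, restricted to families and paths that avoid $\sigma_0$. For a fixed $\sigma$, the sums avoiding $\sigma$ are independent of $A_\sigma$. Hence, on $\mathcal E$, these polynomials and their partial sums satisfy the second moment bounds of Lemma \ref{lem:mom} with an extra factor $C/\gamma$.

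\begin{lem}\label{lem:local}
Suppose that $1<\lambda\le\Lambda$ and $\delta\to0$. Fix $\eta\in(0,1/10]$ and $\varepsilon>0$. There are a constant $c>0$ and events $\mathcal G\subset\mathcal E$ with $\limsup\Pr(\mathcal G^c)\le50\eta+\varepsilon$ such that, uniformly on $\mathcal G$,
\[
\tilde g(1/\lambda)\ge\frac c\gamma,\qquad
\rho(A)-\lambda=-\lambda\frac{\tilde h(1/\lambda)}{\tilde g(1/\lambda)}+o(\gamma\delta)=O(\gamma\delta).
\]
In particular $\rho(A)-\lambda=O_P(\gamma\delta)$.
\end{lem}
\begin{proof}
\textbf{Step 1: upper bounds.} Write $z=(1+\gamma\zeta)/\lambda$. For $|\zeta|\le1/4$ we have $1-|z|^2\lambda\ge\gamma/2$. Lemma \ref{lem:mom}, applied to the nodes outside $\sigma_0$, gives
\[
f_{\tilde A}(z)=-\zeta G(\zeta)+H(\zeta),\qquad G=\gamma\tilde g(z),\qquad H=\tilde h(z)+zq(\sigma_0)\tilde g(z).
\]
By (\ref{eq:Q}), (\ref{eq:mom}) and (\ref{eq:transfer}),
\[
\E\one_{\mathcal E}|G|^2\le C,\qquad
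\E\one_{\mathcal E}|\tilde h|^2\le\frac C\gamma\Big(\frac{\Delta}{\gamma^2}+\frac{\Delta^{4/3}}{\gamma^3}\Big)\le C\delta^2 .
\]
Also $\E\one_{\mathcal E}q(\sigma_0)\le\sum_{\ell\le L}\lambda^{\ell-1}Q_2\le C\gamma\delta^{4/3}$. So there is a constant $B$ such that, on $\mathcal E$ and outside an event of probability $\varepsilon/2$,
\begin{equation}\label{eq:B}
|G|,|G'|\le B\quad\text{and}\quad|H|,|H'|\le B\delta\quad\text{for }|\zeta|\le\tfrac18,\qquad q(\sigma_0)\le B\gamma\delta^{4/3}.
\end{equation}

\textbf{Step 2: a lower bound.} Fix $\kappa\in(0,1/8]$ and $K\ge1$. Put $x_0=(1-\kappa\gamma)/\lambda$ and $M=K/\gamma$. If $\mathcal D_M$ fails, then some cycle of length at most $M$ has an ear with at most $M$ edges. A given cycle with an ear from $i$ to $j$ is present with probability $u_iv_j\prod q_k$, where the product runs over all the nodes used. Treating $i\ne j$ and $i=j$ separately, we get
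\[
\Pr(\mathcal D_M^c)\le C_K(M^3\Delta+M^2Q_2)=O_K(\delta^2+\delta^{4/3})\to0 .
\]
Here $\mu_\ell=\lambda^\ell/\ell$ and $x_0\le e^{-\gamma}$. Therefore $\sum_{\ell>M}\mu_\ell x_0^\ell\le1/(\kappa K)$ and
\[
\sum_{\ell>L}\frac{\mu_\ell x_0^\ell}{1-x_0^\ell}\le\sum_{\ell>\eta/\gamma}\frac1\ell\Big(e^{-\kappa\gamma\ell}+\frac{e^{-\gamma\ell}}{1-e^{-\eta}}\Big)\le\log\frac1\kappa+C_\eta .
\]
For $0<c<1$, Lemma \ref{lem:pos} now shows that
\begin{equation}\label{eq:low}
f_{\tilde A}\ge3c\kappa\quad\text{on }[0,x_0]
\end{equation}
except with probability $6ce^{C_\eta}+1/(c\kappa^2K)+o(1)$. The first term does not depend on $\kappa$. We choose $c$ to make it at most $\varepsilon/4$, then set $\kappa=\min(1/8,c/(2B))$, and then choose $K$ to make the second term at most $\varepsilon/4$.

\textbf{Step 3: the first zero.} Let $\mathcal G$ be the part of $\mathcal E$ on which (\ref{eq:B}) and (\ref{eq:low}) hold. On $\mathcal G$ we eventually have $G(-\kappa)\ge2c$, and hence $G\ge c$ on $[-\kappa,\kappa]$. Thus $-\zeta G+H$ is positive on $[-\kappa,-2B\delta/c]$ and negative at $2B\delta/c$. Together with (\ref{eq:low}), this places the first positive zero of $f_{\tilde A}$ at some $\zeta_*=O(\delta)$. By (\ref{eq:B}),
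\[
\zeta_*=\frac{H(\zeta_*)}{G(\zeta_*)}=\frac{\tilde h(1/\lambda)}{\gamma\tilde g(1/\lambda)}+O(\delta^{4/3}).
\]
Finally $\rho(\tilde A)=\lambda/(1+\gamma\zeta_*)$ eventually exceeds $1$, so it equals $\rho(A)$.
\end{proof}

We can now prove the main result. Recall that $\omega=\min\{\Delta^{1/3},\sqrt{\bar p/\gamma}\}$ for $\lambda>1$, and $\omega=\Delta^{1/3}$ for $\lambda\le1$.

\begin{thm}\label{thm:main}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every directed Chung-Lu model, on any number of nodes, satisfies
\[
\Pr\big(|\max(\rho(A),1)-\max(\lambda,1)|>C_\varepsilon\,\omega\big)\le\varepsilon .
\]
\end{thm}
\begin{proof}
We can \emph{pad} a model to any value $\lambda_*>\lambda$ by adding $m$ nodes with $u_i=v_i=\sqrt{(\lambda_*-\lambda)/m}$. For large $m$ this is a valid model, and $\Delta$ at most doubles. The padded matrix contains $A$ as a principal submatrix, so its spectral radius is at least $\rho(A)$.

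If the theorem fails, there are a sequence of models and numbers $T\to\infty$ for which the deviation exceeds $T\omega$ with probability greater than $\varepsilon$. We may let $T$ grow as slowly as we like. After passing to a subsequence, one of four cases holds, and each gives a contradiction.

\textbf{Case 1:} $\lambda\to\infty$. Then $\omega\ge\sqrt{\bar p}$, and Theorem \ref{thm:large} applies with $t=T\sqrt{\bar p}$.

\textbf{Case 2:} $\lambda$ is bounded and $\Delta$ is bounded away from $0$. Then $\omega$ is bounded away from $0$. Pad to a large constant $\lambda_*$ and apply Theorem \ref{thm:large} with $t=\lambda_*/2$. This shows that $\rho(A)=O_P(1)$.

\textbf{Case 3:} $\lambda>1$ is bounded and $\delta\to0$. Then $\omega\asymp\gamma\delta$, and Lemma \ref{lem:local} applies.

\textbf{Case 4:} $\Delta\to0$ and $\lambda\le1+O(\Delta^{1/3})$. Then $\omega\asymp\Delta^{1/3}$, so the deviation can eventually exceed $T\omega$ only if $\rho(A)>1+T\omega$. Assume $T\omega\to0$ and pad to $\lambda_*=1+T\omega/2$. The padded models satisfy the hypotheses of Lemma \ref{lem:local}. Hence $\rho(A)\le\lambda_*+o_P(\lambda_*-1)$.
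\end{proof}

\begin{rem}
The maxima with $1$ are needed because $\rho(A)$ is $0$ for an acyclic graph and at least $1$ otherwise. The proof does not give an explicit value for $C_\varepsilon$.
\end{rem}

\begin{thm}\label{thm:iff}
If $\liminf\lambda\ge1$ and $\bar p/\lambda^2\to0$, then $\rho(A)/\lambda\to1$ in probability. Conversely, if $\limsup p_{\max}<1$ and $\rho(A)/\lambda\to1$ in probability, then $\liminf\lambda\ge1$ and $\bar p/\lambda^2\to0$.
\end{thm}
\begin{proof}
We may assume that $\lambda\to\lambda_0\in[0,\infty]$. If $\lambda_0=\infty$, both conditions hold and Theorem \ref{thm:large} gives the convergence. If $\lambda_0<1$, convergence fails because $\rho(A)\notin(0,1)$. So let $1\le\lambda_0<\infty$. The condition is then $\Delta\to0$.

Suppose that $\Delta\to0$. By Theorem \ref{thm:main}, it remains only to exclude $\rho(A)=0$ when $\lambda_0=1$. On that event $f_A\equiv1$. So for fixed $x\in(0,1)$, Lemma \ref{lem:mom} gives
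\[
\Pr(\rho(A)=0)\le\E f_A(x)^2\le\frac{2(1-x)^2}{1-x^2}+o(1).
\]
Now let $x\uparrow1$.

For the converse, suppose that $\rho(A)/\lambda\to1$ in probability while $\Delta$ and $1-p_{\max}$ stay bounded away from $0$. Since $\alpha,\beta\le\lambda$, both $\alpha$ and $\beta$ are bounded away from $0$. So for some constant $c>0$, the sets $X=\{i:u_i\ge c\}$ and $Y=\{i:v_i\ge c\}$ satisfy $q(X),q(Y)\ge c$. The expected number of edges from $Y$ to $X$ is $u(Y)v(X)\le\lambda^2/c^2$. Hence the event $\mathcal N$ that there is no such edge has probability bounded away from $0$. Given $\mathcal N$, the entries of $A$ are independent with mean $P_0=uv^T-(u\one_Y)(v\one_X)^T$. Evaluating a $2\times2$ determinant gives
\begin{equation}\label{eq:P0}
\E[f_A(x)\mid\mathcal N]=f_{P_0}(x)=(1-\lambda x)\big(1+xq(X\cap Y)\big)+x^2q(X)q(Y).
\end{equation}

If $\lambda_0>1$, then $f_A$ is bounded in $L^2$ on a fixed disc of radius larger than $1/\lambda_0$, by Lemma \ref{lem:mom}. Since $f_A(1/\rho(A))=0$, we get $f_A(1/\lambda)\to0$ in probability, and hence in $L^1$. This contradicts (\ref{eq:P0}) at $x=1/\lambda$.

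If $\lambda_0=1$, then by (\ref{eq:P0}) we eventually have $f_{P_0}>0$ on $[0,1]$ and $f_{P_0}(1)\ge c^2/2$. So $\rho(P_0)<1$, and the expected number of cycles given $\mathcal N$ is at most $\sum_\ell\tr(P_0^\ell)/\ell=-\log f_{P_0}(1)=O(1)$. Each cycle has probability at most $p_{\max}$. By Harris's inequality, the graph is acyclic with probability bounded away from $0$. This is again a contradiction.
\end{proof}

\begin{rem}
The converse needs some restriction on $p_{\max}$: if every $p_{ij}$ is $0$ or $1$, then $\rho(A)=\lambda$.
\end{rem}

\section{Gaussian Fluctuations}
We now show that the scale $\omega$ is attained. The variance below is $(\Delta-Q_2^2)/(\lambda^2\gamma)$, which lies between $(1-p_{\max})\bar p/\gamma$ and $\bar p/\gamma$. For $\lambda\to\infty$ the fluctuations are linear in $W$, as in \cite{HP}. For bounded $\lambda$, paths of all lengths up to order $1/\gamma$ contribute.

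To count these paths we use the following notion. A \emph{diagram} is a tuple of $m\ge1$ paths and $n\ge0$ families, each with at most $M$ nodes, whose union $\Gamma$ has two properties:
\begin{itemize}
\item every weakly connected component of $\Gamma$ contains one of the paths;
\item every node of total degree one is an endpoint of at least two of the paths.
\end{itemize}
Its \emph{weight} is $\prod_{e\in\Gamma}p_e$, multiplied by $v_iu_k$ for each of its paths, where $i$ and $k$ are the first and last nodes of that path. Its \emph{index} is $j=m/2+e(\Gamma)-|\Gamma|$, where $e(\Gamma)$ is the number of edges. Lemma \ref{lem:diagram} in the appendix shows that, for $\lambda,M\ge1$, the diagrams of index $j$ have total weight at most
\begin{equation}\label{eq:diagram}
\lambda^{(m+n)M}\,p_{\max}^{m/2+j}\,(C_{m,n}M)^{m/2+3j}.
\end{equation}

\begin{thm}\label{thm:clt}
Suppose that $\lambda>1$, $\bar p/(\lambda-1)^3\to0$, $p_{\max}=O(\bar p)$ and $\limsup p_{\max}<1$. Then, with $Q_2=\sum_i(a_ib_i/S)^2$,
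\[
\sqrt{\frac{\lambda(\lambda-1)}{\Delta-Q_2^2}}\;\big(\rho(A)-\lambda\big)\longrightarrow N(0,1)\quad\text{in distribution.}
\]
\end{thm}
\begin{proof}
By passing to subsequences, it suffices to treat $\lambda\to\infty$ and bounded $\lambda$.

Let $\lambda\to\infty$ and put $x=1/\rho(A)$. Then $\rho(A)-\lambda=-h(x)/(xg(x))$. The proof of Theorem \ref{thm:large} shows that $\lambda x$ and $g(x)$ tend to $1$ in probability. Since $[z^2]h=-v^TWu$, the bounds (\ref{eq:coef}) give
\[
\rho(A)-\lambda=(1+o_P(1))\,\frac{v^TWu}{\lambda}+O_P\big(\sqrt{\bar p/\lambda}\big).
\]
The sum $v^TWu$ has variance $\Delta-Q_2^2\asymp\lambda^2\bar p$. Its terms are independent and bounded by $p_{\max}=o(\lambda\sqrt{\bar p})$, so Lindeberg's theorem applies.

Now let $\lambda$ be bounded and write $p=p_{\max}$. Then $\delta\to0$, $p\asymp\Delta$, $Q_2=O(p)$ and $Q_3=O(p^2)$. We evaluate all polynomials at $z=1/\lambda$, so that $y=1-\gamma$. Fix a large $K$ and put
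\[
M=K/\gamma,\qquad s=\sum_{|\pi|\le M}w_\pi .
\]
Note that $\lambda^M=O_K(1)$ and $pM^3=O_K(\delta^2)\to0$.

\textbf{Step 1: $s$ is asymptotically Gaussian.} The bound for paths in (\ref{eq:terms}) ignores the factors $1-p_e$ and allows repeated nodes. Together these change the $k$th sum by $O(k^2p^2)$. Hence
\begin{equation}\label{eq:var}
\E s^2=\bar p\sum_{2\le k\le M}\lambda^{-k}+O(p^2M^3)=\frac{\bar p}{\lambda(\lambda-1)}\big(1+O(e^{-K})+o(1)\big),
\end{equation}
which has order $pM$ for fixed $K$.

A tuple of paths contributes to $\E s^m$ only if each of its edges is used at least twice. It is then a diagram with $n=0$, and its contribution is at most its weight in absolute value. Each component contains at least two paths, so $j\ge0$. Equality holds exactly when the paths form $m/2$ identical pairs and different pairs are node-disjoint. By (\ref{eq:diagram}), the tuples with $j\ge1/2$ contribute $o((pM)^{m/2})$. Disjointness can be dropped at the same cost, because
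\[
\sum_{\pi,\pi'\text{ sharing a node}}\E w_\pi^2\,\E w_{\pi'}^2\le p^2M^4Q_2=o\big((pM)^2\big).
\]
So the moments of $s/\|s\|_2$ converge to those of $N(0,1)$.

\textbf{Step 2: truncation.} Fix $\eta$ and $\varepsilon$ as in Lemma \ref{lem:local}. Let $\tilde g_M$ and $\tilde h_{2,M}$ be the parts of $\tilde g$ and $\tilde h_2$ with $|\sigma|,|\pi|\le M$. By Lemma \ref{lem:mom} and (\ref{eq:transfer}),
\begin{gather*}
\E\one_{\mathcal E}|\tilde g-\tilde g_M|^2\le Ce^{-K}\gamma^{-2},\qquad
\E\one_{\mathcal E}|\tilde h_2-\tilde h_{2,M}|^2\le Ce^{-K}\delta^2,\\
\E\one_{\mathcal E}|\tilde h_1|^2\le Cp^2\gamma^{-4}=o(\delta^2).
\end{gather*}
Also $\|s\|_2\le C\gamma\delta$. Since $\E\one_{\mathcal E}|\sigma_0|\le\sum_{\ell\le L}\lambda^\ell\le C/\gamma$, we have $\Pr(\mathcal E,\,|\sigma_0|>M)\le C/K$. None of these constants depends on $K$.

\textbf{Step 3: factorization.} We have $\tilde g_Ms-\tilde h_{2,M}=Z(\sigma_0)$, where $Z(\sigma)$ is the sum of $w_{\sigma_1}w_{\pi_1}$ over all pairs such that $|\sigma_1|,|\pi_1|\le M$, the family $\sigma_1$ avoids $\sigma$, and $\pi_1$ meets $\sigma\cup\sigma_1$. By (\ref{eq:transfer}),
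\[
\E\big[\one_{\mathcal E}\one_{|\sigma_0|\le M}Z(\sigma_0)^2\big]\le\sum_{\sigma\text{ short},\ |\sigma|\le M}\E[A_\sigma Z(\sigma)^2].
\]
Expand the right side as a sum over tuples $(\pi_1,\pi_2,\sigma,\sigma_1,\sigma_2)$. A term vanishes unless every edge outside $\sigma$ is used at least twice. Each edge $e$ of the union contributes a factor of modulus at most $p_e$.

A component of the union that contains neither path is a cycle of $\sigma$, or a common cycle of $\sigma_1$ and $\sigma_2$. Summing over these two kinds of components gives factors of at most $C/\gamma$ and $\sum_k\lambda^{-2k}\lambda^k=1/\gamma$. What remains is a diagram with $m=2$ and $n=3$. Each of its components contains a cycle, because each path meets one. Hence $j\ge1$, and (\ref{eq:diagram}) bounds the whole sum by
\[
C_K\gamma^{-2}\cdot pM\cdot pM^3=O_K(\delta^4).
\]

\textbf{Step 4: conclusion.} On the event $\mathcal G$ of Lemma \ref{lem:local}, we have $\tilde g\ge c/\gamma$ and
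\[
\rho(A)-\lambda-\lambda s=\frac{\lambda}{\tilde g}\Big((\tilde h_2-\tilde h_{2,M})-Z(\sigma_0)-(\tilde g-\tilde g_M)s-\tilde h_1\Big)+o(\gamma\delta).
\]
So for every $t>0$, Steps 2 and 3 give
\[
\limsup_{K\to\infty}\ \limsup\ \Pr\big(|\rho(A)-\lambda-\lambda s|>t\gamma\delta\big)\le50\eta+\varepsilon .
\]
The left side does not depend on $\eta$ or $\varepsilon$, so it is zero. The theorem follows from Step 1, equation (\ref{eq:var}) and $Q_2^2=o(\Delta)$.
\end{proof}

\section{Partitioned Chung-Lu Model}
Community structure is modeled in \cite{Bur} by giving each block of the adjacency matrix its own expected degrees.

\begin{defn}
In the $K$-partitioned Chung-Lu model, the nodes are divided into $K$ communities. For each pair $(x,y)$ of communities we are given non-negative vectors $\mathbf b^{(x,y)}$ and $\mathbf a^{(x,y)}$, supported on $x$ and $y$ respectively, with a common sum $S_{xy}$. An edge from $i\in x$ to $j\in y$ is present independently with probability $b_i^{(x,y)}a_j^{(x,y)}/S_{xy}\le1$. Blocks with $S_{xy}=0$ are empty.
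\end{defn}

Here $P=UV^T$, where the columns of $U$ and $V$ are the vectors $\mathbf b^{(x,y)}$ and $\mathbf a^{(x,y)}/S_{xy}$. So $P$ has rank at most $K^2$. It has the same spectral radius as $\mathbf P=V^TU$, which is the transpose of the matrix used as a predictor in \cite{Bur}.

We will use only the rank. In this section $A$ is any matrix of independent Bernoulli entries whose mean $P$ has rank at most $r$, and
\[
\lambda=\rho(P)>1,\qquad \theta=\sup_{k\ge1}\max_{i,j}\frac{(P^k)_{ij}}{\lambda^{k-1}} .
\]
In rank one, $\theta=p_{\max}$. If $P$ has a positive right Perron vector $x$, then $\theta\le p_{\max}\max_ix_i/\min_ix_i$. We assume $\theta<\infty$. Put $W=A-P$, $D=f_P$, $g=f_W$ and
\[
h(\zeta,z)=\det(I-zP-\zeta W)-D(z)g(\zeta).
\]
Then $h(\zeta,z)$ has degree at most $r$ in $z$, and $f_A(z)=D(z)g(z)+h(z,z)$. Since $\tr P^k\le r\lambda^k$, orthogonality and (\ref{eq:exp}) give
\begin{equation}\label{eq:gr}
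\E|g(\zeta)-1|^2\le(1-|\zeta|^2\lambda)^{-r}-1\qquad\text{for }|\zeta|^2\lambda<1 .
\end{equation}

\begin{lem}\label{lem:rank}
Let $0<c_0<1$. Suppose that $|\zeta|^2\lambda\le1-c_0$, $d=1-|z|\lambda>0$ and $\xi=|\zeta|\sqrt\theta/d\le1$. Then $\|h(\zeta,z)\|_2\le C\xi|D(z)|$, where $C$ depends only on $r$ and $c_0$.
\end{lem}
\begin{proof}
Write $(I-zP)^{-1}=I+R$. The matrix $R$ has rank at most $r$, and its entries have modulus at most $|z|\theta/d$. So $|R_{ij}|^2\le B_{ij}$, where $B=(|z|\theta/d)\sum_{k\ge1}|z|^kP^k$. By the Cauchy--Binet formula,
\[
\frac{h(\zeta,z)}{D(z)}=\sum_{|X|=|Y|}(-\zeta)^{|X|}\det W_{X,Y}\,\big(\det(I+R)_{Y,X}-\one_{X=Y}\big).
\]
The minors $\det W_{X,Y}$ are orthogonal, with second moments at most $\per P_{X,Y}$.

Let $|X|=k$, and expand $\det(I+R)_{Y,X}$ according to the set of $m$ rows taken from $R$. The choice $m=0$ gives $\one_{X=Y}$. Each other choice gives zero or, up to sign, a minor of $R$ of order $m$, which vanishes for $m>r$. At most $rk^r$ monomials remain. By the Cauchy--Schwarz inequality,
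\[
|\det(I+R)_{Y,X}-\one_{X=Y}|^2\le rk^r\sum_{m=1}^r[t^m]\per(I+tB)_{Y,X}.
\]
Put $y=(1+c_0)|\zeta|^2$, so that $k^r|\zeta|^{2k}\le Cy^k$. Coefficientwise in $t$, we have
\begin{align*}
\sum_{X,Y}y^{|X|}\per P_{X,Y}\per(I+tB)_{Y,X}&\le\sum_X\per\big(yP(I+tB)\big)_{X,X}\\
&\le\big(1-y\lambda-ty\theta/d^2\big)^{-r}.
\end{align*}
The last step uses (\ref{eq:exp}) and $\tr P^k\le r\lambda^k$, together with the fact that $B$ is a non-negative power series in $P$ whose value at $\lambda$ is at most $\theta/(\lambda d^2)$. Since $1-y\lambda\ge c_0^2$ and $y\theta/d^2\le2\xi^2$, the coefficient of $t^m$ is $O(\xi^{2m})$.
\end{proof}

Lemma \ref{lem:rank} applies only for $|z|<1/\lambda$. Polynomial interpolation will carry it past $1/\lambda$, no matter how close the other eigenvalues of $P$ are.

\begin{thm}\label{thm:part}
For all $r\in\mathbb N$, $\lambda_0>1$ and $\varepsilon>0$ there is a constant $C$ with the following property. If $A$ has independent Bernoulli entries, and $P=\E A$ has rank at most $r$ and $\rho(P)\ge\lambda_0$, then
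\[
\Pr\big(|\rho(A)-\rho(P)|>C\sqrt\theta\big)\le\varepsilon .
\]
\end{thm}
\begin{proof}
As in Theorem \ref{thm:main}, it suffices to show that every sequence of models has a subsequence along which $\rho(A)-\lambda=O_P(\sqrt\theta)$. In this proof put $\delta=\sqrt\theta/\lambda$. For $T>1$, (\ref{eq:det}) and (\ref{eq:exp}) give
\[
\E\sup_{[0,1/(T\lambda)]}|f_A-1|\le(1-1/T)^{-r}-1 .
\]
So $\rho(A)=O_P(\lambda)$, and we may assume $\delta\to0$. Fix $c_1\in(0,1)$ with $(1+c_1)^2<\lambda_0$. All values of $\zeta$ below satisfy $|\zeta|\le(1+c_1)/\lambda$.

\textbf{Step 1: the error on the real axis.} Let $\Psi(z)=h(z,z)/D(z)$, so that $f_A=D(g+\Psi)$ and $\Psi(0)=0$. Take $x\ge0$ with $d=1-\lambda x\ge4\delta$. Lemma \ref{lem:rank} and Cauchy's formula, on the circle of radius $d/(2\lambda)$ about $x$, give $\|\Psi'(x)\|_2\le C\lambda\delta/d^2$. Integrating, we obtain
\begin{equation}\label{eq:psi}
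\Big\|\sup_{[0,(1-T\delta)/\lambda]}|\Psi|\Big\|_2\le\frac CT\qquad(T\ge4).
\end{equation}

\textbf{Step 2: a lower bound for $g$.} We claim that there are $c,\kappa>0$ such that, with probability at least $1-\varepsilon-o(1)$,
\begin{equation}\label{eq:good}
f_A>0\ \text{ on }[0,x_0],\qquad \operatorname{Re}g(z)\ge c\ \text{ for }|\lambda z-1|\le\kappa,
\end{equation}
where $x_0=(1-\kappa)/\lambda$. If $\lambda\to\infty$, this follows from (\ref{eq:gr}) and (\ref{eq:psi}).

Suppose that $\lambda$ is bounded, so $\theta\to0$. The expected number of ears with $k$ edges between two given nodes of a given cycle is at most $\theta\lambda^{k-1}$. Hence $\Pr(\mathcal D_M^c)\to0$ for every fixed $M$. We also have $\kappa^r\le D(x_0)\le1$ and
\[
\sum_{\ell\ge1}\frac{\mu_\ell x_0^\ell}{1-x_0^\ell}\le-\log D(x_0)+\frac{r}{1-1/\lambda_0}\sum_{\ell\ge1}\lambda_0^{-\ell}.
\]
Apply Lemma \ref{lem:pos} with $L=0$ and $t=3cD(x_0)$. We can take $c$ small independently of $\kappa$, and then $M$ large, so that $f_A\ge3cD(x_0)$ on $[0,x_0]$ except with probability $\varepsilon/2+o(1)$. Since $\Psi(x_0)\to0$ in probability, we may also assume $g(x_0)\ge2c$. By (\ref{eq:gr}), $g'/\lambda$ is $O_P(1)$ uniformly on $|z|\le(1+c_1/2)/\lambda$. Taking $\kappa$ small therefore proves (\ref{eq:good}).

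\textbf{Step 3: the upper bound.} On the event (\ref{eq:good}), and outside an event of probability $C/(cT)^2$, (\ref{eq:psi}) shows that $f_A>0$ on $[0,(1-T\delta)/\lambda]$. Hence $\rho(A)\le\lambda/(1-T\delta)$.

\textbf{Step 4: the lower bound.} Let $t=T\delta$ and $z_k=(1-kt)/\lambda$ for $1\le k\le r+1$, and put $D_*=\max_k|D(z_k)|$. On $|\lambda z-1|\le2t$, the Lagrange polynomials of the points $z_k$ are bounded in terms of $r$. Interpolating $h(\zeta,\cdot)$ and using Lemma \ref{lem:rank} gives $\|h(\zeta,z)\|_2\le CD_*/T$ there. Setting $\zeta=z$ and applying Cauchy's formula, we get
\[
\Big\|\sup_{|\lambda z-1|\le t}|h(z,z)|\Big\|_2\le\frac{CD_*}{T}.
\]
The polynomial $D$ has at most $r$ zeros. So some circle $|\lambda z-1|=t'$, with $t'\in[t/2,t]$, has distance at least $t/(8r\lambda)$ from all of them. Comparing linear factors shows that $D_*\le(1+8r(r+2))^r|D(z)|$ on this circle. Thus, on (\ref{eq:good}) and outside an event of probability $C/(cT)^2$, we have $|h(z,z)|<|D(z)g(z)|$ on the circle. Since $D(1/\lambda)=0$, Rouch\'e's theorem gives a zero of $f_A$ inside it. Hence $\rho(A)\ge\lambda/(1+T\delta)$.

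As $\lambda\delta=\sqrt\theta$, taking $T$ to be a large constant finishes the proof.
\end{proof}

The sparse two-community result of \cite{Bur} assumes that the quantity $p_*$ below is $O(N^{-\tau})$. Under the same positivity assumption on $\mathbf P$, any rate of decay now suffices.

\begin{cor}
In the $2$-partitioned model, suppose that the eight numbers $\mathbf a^{(x,y)}\cdot\mathbf b^{(y,w)}/S_{xy}$ are at least $1$. Let $p_*=\max a_i^{(x,y)}b_j^{(x',y')}/S_{xy}$, the maximum being over all indices. Then $\rho(A)/\rho(\mathbf P)=1+O_P(\sqrt{p_*})$.
\end{cor}
\begin{proof}
Every entry of the $4\times4$ matrix $\mathbf P^2$ is at least $1$. So $\lambda\ge2$, and the entries of the Perron vector of $\mathbf P$ differ by a factor of at most $\lambda^2$. The entries of $\mathbf P^{k-1}$ therefore sum to at most $4\lambda^{k+1}$. From $P^k=U\mathbf P^{k-1}V^T$ we get $\theta\le4\lambda^2p_*$.
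\end{proof}

\begin{rem}
In Theorem \ref{thm:part}, $\theta$ cannot be replaced by $p_{\max}$. Take three communities of size $n$. Give the blocks $(1,2)$ and $(2,3)$ edge probability $n^{-1/4}$, give the block $(3,1)$ edge probability $8n^{-5/2}$, and leave the others empty. Then $\rho(P)=2$. But with probability tending to one the block $(3,1)$ has no edges, and then $\rho(A)=0$.
\end{rem}

\section{Applications}
Consider the mean field susceptible-infected-susceptible system
\[
\dot x_j=-x_j+\nu(1-x_j)\sum_iA_{ij}x_i .
\]
Its linearization at the healthy state is $-I+\nu A^T$, which is asymptotically stable exactly when $\nu\rho(A)<1$. Our results measure the error made by using $1/\lambda$ as the epidemic threshold.

First let $a_i=b_i=\sqrt{N/i}$, a power law with exponent $3$. Here $\lambda\sim\frac12\log N$ and $p_{\max}\to\frac12$, so this sequence lies outside both regimes of \cite{Bur} and outside the hypotheses of \cite{CS,HP}. However, $\Delta$ is bounded. Theorem \ref{thm:large} gives $\rho(A)=\lambda+O_P(1/\log N)$, so the predicted threshold has relative error $O_P((\log N)^{-2})$.

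Next take the Erd\H os--R\'enyi digraph, with $p_{ij}=p=\lambda/N$ and $N\to\infty$. If $N(\lambda-1)^3\to\infty$ and $\limsup p<1$, Theorem \ref{thm:clt} gives
\[
\sqrt{\frac{\lambda-1}{\lambda\,p(1-p)}}\;\big(\rho(A)-\lambda\big)\longrightarrow N(0,1).
\]
This reaches all the way down to the critical window $\lambda=1+O(N^{-1/3})$ for strongly connected components \cite{LS}. Inside and below that window, Theorem \ref{thm:main} gives $\rho(A)\le1+O_P(N^{-1/3})$.

\appendix
\section{Appendix}
We prove the counting bound used in Section 4. Contracting chains of degree two is a familiar device in moment computations; compare \cite{FS}.

\begin{lem}\label{lem:diagram}
In a directed Chung-Lu model with $\lambda\ge1$, and for $M\ge1$, the diagrams with $m$ paths, $n$ families and index $j$ have total weight at most (\ref{eq:diagram}).
\end{lem}
\begin{proof}
Put $k=e(\Gamma)-|\Gamma|=j-m/2$. In the weight of a diagram, each node $i$ contributes a positive power of $u_i$ and a positive power of $v_i$. The total exponent of each kind is $e(\Gamma)+m$. So the weight is at most $p_{\max}^{m+k}\prod_{i\in\Gamma}q_i$, and each isomorphism class has total weight at most $p_{\max}^{m+k}\lambda^{(m+n)M}$. It remains to show that there are at most $(C_{m,n}M)^{2m+3k}$ classes.

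Call a node special if it is an endpoint of one of the paths or has total degree at least three. Suppose that $l$ nodes have degree one. Then at most $2m-l$ nodes are endpoints. Since $\sum_i(\deg i-2)=2k$, at most $2k+l$ nodes have degree at least three. So there are at most $2m+2k$ special nodes.

Every other node has one incoming and one outgoing edge, and these two edges belong to the same members of the tuple. Every component contains a special node. Cutting at the special nodes therefore divides $\Gamma$ into $s$ directed segments, where $1\le s\le2m+3k$.

List the segments in some order. The class is determined by three pieces of data:
\begin{itemize}
\item the lengths of the segments, with at most $((m+n)M)^s/s!$ choices, since they sum to at most $(m+n)M$;
\item the members of the tuple that contain each segment, with at most $2^{(m+n)s}$ choices;
\item the identifications among the $2s$ ends of the segments, with at most $(2s)^{2s}$ choices.
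\end{itemize}
An automorphism of a diagram fixes each of its paths pointwise, and it fixes pointwise any of its cycles that contains a fixed node. Every component contains a path, so the automorphism is trivial. Hence the $s!$ orders of the segments give distinct data. The number of classes with $s$ segments is at most
\[
\frac{\big((m+n)M\,2^{m+n}\big)^s(2s)^{2s}}{(s!)^2}\le\big(4e^2(m+n)2^{m+n}M\big)^s .
\]
Summing over $s\le2m+3k$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BZ} A.~Basak and O.~Zeitouni. Outliers of random perturbations of Toeplitz matrices with finite symbols. \emph{Probab. Theory Related Fields} 178, 2020.
\bibitem{BCG} C.~Bordenave, D.~Chafa\"i and D.~Garc\'ia-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Related Fields} 182, 2022.
\bibitem{BCN} C.~Bordenave, S.~Coste and R.~R.~Nadakuditi. Detection thresholds in very sparse matrix completion. \emph{Found. Comput. Math.} 23, 2023.
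\bibitem{Bur} D.~Burstein. Asymptotics of the spectral radius for directed Chung-Lu random graphs with community structure. arXiv:1705.10893, 2017.
\bibitem{CL} F.~Chung and L.~Lu. Connected components in random graphs with given expected degree sequences. \emph{Ann. Comb.} 6, 2002.
\bibitem{Cos} S.~Coste. Sparse matrices: convergence of the characteristic polynomial seen from infinity. arXiv:2106.00593, 2021.
\bibitem{CS} S.~Coste and L.~Stephan. A simpler spectral approach for clustering in directed networks. arXiv:2102.03188, 2021.
\bibitem{CZ} S.~Coste and Y.~Zhu. The spectral edge of sparse directed Erd\H os--R\'enyi graphs. arXiv:2609.18369, 2026.
\bibitem{FS} O.~N.~Feldheim and S.~Sodin. A universality result for the smallest eigenvalues of certain sample covariance matrices. \emph{Geom. Funct. Anal.} 20, 2010.
\bibitem{GMT} A.~Ganesh, L.~Massouli\'e and D.~Towsley. The effect of network topology on the spread of epidemics. \emph{Proc. IEEE INFOCOM}, 2005.
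\bibitem{HL} W.~Hachem and M.~Louvaris. On the spectral radius and the characteristic polynomial of a random matrix with independent elements and a variance profile. arXiv:2501.03657, 2025.
\bibitem{Han} Y.~Han. Finite rank perturbation of non-Hermitian random matrices: heavy tail and sparse regimes. arXiv:2407.21543, 2024.
\bibitem{Har} T.~E.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 1960.
\bibitem{HP} R.~S.~Hazra and G.~Passuello. Spectrum of directed inhomogeneous random graphs. arXiv:2607.08696, 2026.
\bibitem{LS} T.~{\L}uczak and T.~G.~Seierstad. The critical behavior of random digraphs. \emph{Random Structures Algorithms} 35, 2009.
\bibitem{ROH} J.~G.~Restrepo, E.~Ott and B.~R.~Hunt. Approximating the largest eigenvalue of network adjacency matrices. \emph{Phys. Rev. E} 76, 056119, 2007.
\end{thebibliography}

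\end{document}
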